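# Online Resource Allocation with Few Test Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golrezaei, Jaillet and Zhou study the allocation of $m$ units of a new resource to agents who arrive in adversarial order, after a test period that samples each agent with probability $p$. We ask how many units the test must give away when there are $k$ types of agents with unknown mean rewards. We assume that mean rewards lie in $[\alpha,1]$ and that expected demand is at most $Lm$, for constants $0<\alpha\le 1/4$ and $L\ge2$. With $B$ test units, used one at a time, and $m\ge 4kB^{3/2}/p$, we prove that the optimal competitive ratio is
$$1-\Theta\big(\ln\min\{k,B\}/\sqrt B\big).$$
If outcomes are not observed during the allocation period, it is $1-\Theta(\min\{1,\sqrt{k/B}\})$. In such markets, feedback therefore lowers the number of test units needed for a ratio of $1-\delta$ from $\Theta(k/\delta^2)$ to $\Theta(\delta^{-2}\ln^2\min\{k,1/\delta\})$, which stays bounded as $k$ grows. Our algorithm places nested quotas on both acceptances and rejections. We also show that the bound on demand cannot be dropped.

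## 1. Introduction

A new drug or service has to be rationed before anyone knows whom it helps. Golrezaei, Jaillet and Zhou (2022), henceforth GJZ, model this with a test period. Each agent responds to an outreach with probability $p$, and the respondents are served and report their outcomes. The other agents then arrive in adversarial order and compete for $m$ units.

Counting respondents is cheap, but serving them is not. GJZ show that for two types with fixed mean rewards, $\omega(\sqrt m)$ test units preserve their guarantee. They also find that, with two types, outcomes observed after the test have no asymptotic value. Once patients are classified by age, history and region, however, there are many types. This raises the following question: *how many units must the test give away, and must this number grow in proportion to the number of types?*

One might expect that it must. The adversary can send any type last, so its reward cannot be learned online in time. We show that this expectation is wrong when demand is within a constant factor of supply. To decide on the current agent, the decision-maker needs to know how many better agents are still to come, but not who they are. A small test describes the population, and feedback shows which part of the population has already arrived.

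We make two remarks about the model. First, our guarantees are uniform over the mean rewards. For fixed rewards, a large enough test simply learns their ranking. Second, we bound the ratio of expected demand to supply. In the case study of GJZ, supply is between 30% and 70% of the previous period's demand.

### 1.1. Our Contributions

Let $B$ be the number of test units. Mean rewards lie in $[\alpha,1]$, and expected demand is at most $Lm$, where $\alpha\le1/4$ and $L\ge2$.

**Impossibility results.** For $m\ge4k$, an algorithm that ignores feedback loses a fraction $\Omega(\min\{1,\sqrt{k/B}\})$ of the optimum. Every algorithm suffers this loss if $L\ge k$ (Proposition 1).

**An algorithm whose test does not grow with the number of types.** Algorithm 1 loses a fraction
$$O\Big(\frac L\alpha\Big(\frac{\ln\min\{k,B\}}{\sqrt B}+\sqrt{\frac k{pm}}+\Big(\frac km\Big)^{1/3}\Big)\Big)$$
of the optimum (Theorem 1). The last two terms vanish as $m$ grows. The bound is useful even when $k\gg B$, so that almost no type is ever tested.

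**A matching upper bound on the competitive ratio.** For $m\ge4k$, every algorithm loses $\Omega(\ln\min\{k,B\}/\sqrt B)$ (Theorem 2). This holds even if it knows the demand of each type and sees each agent's mean reward on arrival. In the hard instances the optimal bid price is known in advance. The loss arises because the arrival order forces logarithmically many inventory corrections, whose costs add up.

**Tests planned in advance.** If all test units must be assigned before any outcome is seen, the guarantee holds with $\ln^{3/2}B$ in place of $\ln\min\{k,B\}$ (Proposition 3).

### 1.2. Other Related Works

**Online allocation with samples.** Adversarial arrivals preceded by a random sample are studied by Kaplan et al. (2022) and Correa et al. (2021). Ghuge et al. (2025) and Faw et al. (2026) obtain ratios close to one with many resources. The latter need capacities of order $p^{-1}\delta^{-2}$, up to a logarithm, for a ratio of $1-\delta$. In these works a sampled request is observed or queried without noise. Here a test unit yields one Bernoulli outcome. Cheung et al. (2022) combine adversarial arrivals with online learning, but without a test period.

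**Choosing groups from a trial.** Selecting the best groups offline takes order $k/\delta^2$ observations in the worst case; see Zhou et al. (2014). Casacuberta and Hardt (2026) improve this to roughly $k/\delta$ for smooth distributions of effects. Both bounds are linear in $k$. Our results without feedback are online versions of the known worst-case bound and serve only as a baseline.

**Populations of coins.** Wang et al. (2022) estimate quantiles and trimmed means of a population of bandit arms. Giles and Haji-Ali (2019) estimate risk measures by the multilevel Monte Carlo method of Giles (2008), which we use to find a bid price. Abandoning a coin when a random walk crosses a boundary is a device of Chandrasekaran and Karp (2014) and Lee and Valiant (2021).

Lee and Valiant also prove lower bounds by reducing to a stopping rule for one coin. A recent preprint on nested expectations (arXiv:2612.50848) bounds the information in a stopped sample by its expected size. Our Lemma 6 belongs to this line of work. These papers concern estimation or search, and do not involve irrevocable decisions in adversarial order.

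**Protection levels.** Nested limits on acceptances are classical; see Ball and Queyranne (2009) for their competitive analysis. We add nested limits on rejections.

## 2. Model

There are $k\ge2$ types. Type $i$ has a market size $h_i\in\mathbb Z_{\ge0}$ and a mean reward $r_i\in[\alpha,1]$, both unknown. Each served agent of type $i$ yields an independent $\mathrm{Ber}(r_i)$ outcome. The decision-maker knows $k$, $m$, $p$ and $B$.

Throughout, $0<p<1$, $B\ge2$, $0<\alpha\le1/4$ and $L\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $x_+=\max\{x,0\}$.

### 2.1. Test Period and Sample Information

Independently across types, $s_i\sim\mathrm{Bin}(h_i,p)$ agents respond. The decision-maker sees all the $s_i$. She then serves at most $B$ respondents, one at a time, and sees each outcome before choosing the next respondent. All respondents then leave. As in GJZ, test units are separate from the $m$ units allocated later.

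### 2.2. Online Allocation Period

The remaining $n_i=h_i-s_i$ agents of each type arrive in an order $I$. Each shows his type and is irrevocably accepted or rejected. At most $m$ agents can be accepted. The outcome of an accepted agent is observed at once; we call this *feedback*.

Let $n=\sum_in_i$. We assume that $\bar n:=\mathbb En\le Lm$, and call $L$ the *load bound*. The forecasts of demand are $\hat n_i=s_i(1-p)/p$ and $\hat n=\sum_i\hat n_i$.

### 2.3. Performance Measure

Let $\mathrm{rew}$ be the sum of the mean rewards of the accepted agents. Let $\mathrm{opt}$ be the largest such sum over sets of at most $m$ arriving agents, and let $\mathrm{reg}=\mathrm{opt}-\mathrm{rew}$. With $\mathcal T$ denoting the record of the test period and $0/0=1$, the competitive ratio of an algorithm $A$ is
$$\mathrm{CR}_A=\inf_{h,r}\ \mathbb E\Big[\inf_I\frac{\mathbb E[\mathrm{rew}\mid\mathcal T]}{\mathrm{opt}}\Big].$$
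This is the measure of GJZ with an added infimum over $r$. Let $\mathrm{CR}^*$ be its supremum over randomized algorithms, and $\mathrm{CR}^\circ$ its supremum over those that ignore feedback.

To compare different orders on one probability space, we attach outcomes and random numbers to the $j$th arrival of type $i$, for all $i$ and all $j\ge1$.

**Lemma 1 (Ratio and Regret).**

(a) For any distribution over instances and orders, with the order chosen from the instance and the counts, $1-\mathrm{CR}_A\ge\mathbb E[\mathrm{reg}]/m$.

(b) Suppose that whenever $\hat n\le m$, algorithm $A$ accepts everyone while stock lasts. If $\mathbb E\sup_I\mathrm{reg}\le\delta m$ on every instance, then $1-\mathrm{CR}_A\le4\delta/\alpha+8/(pm)$.

All proofs are in the appendices.

## 3. Impossibility Results

In two scenarios the test must grow linearly with $k$.

* *Scenario 1: No feedback.* The test alone must identify the good types.
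* *Scenario 2: Heavy load.* When $L\ge k$, each type may be large enough to absorb the whole supply, so no type can be overlooked.

**Proposition 1 (Impossibility Results).** If $m\ge4k$, then
$$\text{(i)}\ \ \mathrm{CR}^\circ\le1-c\min\Big\{1,\sqrt{k/B}\Big\},\qquad \text{(ii)}\ \ \mathrm{CR}^*\le1-c\min\Big\{1,\sqrt{\min\{k,L\}/B}\Big\}.$$

## 4. Online Resource Allocation Algorithm with Few Test Units

The algorithm finds a bid price $\tau$ and groups agents by their distance from it. Recognizing a type at distance $w$ takes about $w^{-2}$ test units, so groups close to the price can be counted only roughly. Fortunately, a wrong decision on such an agent costs only $w$. The following policy ensures that a counting error at distance $w$ is repaired using agents at distance $O(w)$.

**Definition 1 (Two-Sided Nested Policy).** There are filters $0,\dots,J$. Filter $\ell$ has integer quotas $Q^+_\ell,Q^-_\ell\ge0$. It receives proposals, each "accept" or "reject". It passes them on unchanged until it has passed $Q_\ell^+$ acceptances or $Q_\ell^-$ rejections. From then on it always outputs "reject" in the first case and always outputs "accept" in the second. If both quotas are zero, the first case applies.

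Each agent has a label $+j$ or $-j$ with $1\le j\le J$, or the label *core*. An agent labelled $+j$ starts with the proposal "accept", and one labelled $-j$ with "reject". The proposal goes through filters $j-1,\dots,0$. A core agent starts with "reject" and goes through filters $J,\dots,0$. The output of filter $0$ is the decision.

**Queries.** To *query* type $i$, pick one of its respondents uniformly with replacement, serve him if he has not been served, and return his outcome. If $s_i=0$, return $0$. A query uses at most one test unit. Let $\bar r_i$ be the average potential outcome of all respondents of type $i$, with $\bar r_i=0$ if there are none. Given these outcomes, queries of type $i$ are independent $\mathrm{Ber}(\bar r_i)$ variables.

**Parameters.** Set
$$W=\min\{1,k^2/\sqrt B\},\quad M=\lceil\log_2(W\sqrt B)\rceil,\quad \epsilon=60M/\sqrt B,\quad \eta=2^{-M},$$
$$w_\ell=4^{-\ell}W,\quad t_\ell=\lceil Mw_\ell^2/\epsilon^2\rceil,\quad N_\ell=\lceil M/w_\ell^2\rceil,\quad u=\lceil(m/k)^{2/3}\rceil .$$
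Let $J$ be the largest $\ell\ge1$ with $w_\ell\ge\epsilon$, or $0$ if there is none. Then $\epsilon\le C\ln\min\{k,B\}/\sqrt B$, $w_J<4\epsilon$ and $\eta W\le\epsilon$. If $J\ge1$, then $60\cdot4^J\le2^M$, and so
$$M\ge8,\qquad 2J\le M,\qquad M/\epsilon^2\le t_\ell/w_\ell^2\le2M/\epsilon^2\quad(0\le\ell\le J).\tag{1}$$

**Soft thresholds.** Let $\langle x\rangle$ be the point of $[0,1]$ nearest to $x$. Given $\tau$, define for $1\le\ell\le J$ and each sign
$$\phi^\pm_\ell(x)=\Big\langle\frac{\pm(x-\tau)}{w_\ell}-2\Big\rangle,\quad \psi_\ell^\pm(r)=\mathbb E\,\phi^\pm_\ell\Big(\frac{\mathrm{Bin}(N_\ell,r)}{N_\ell}\Big),\quad g_\ell^\pm=\Big\langle\frac{\psi^\pm_\ell-\eta}{1-2\eta}\Big\rangle .$$
All three functions are zero for $\ell=0$. Hoeffding's inequality and $e^{-2M}\le\eta$ give, for $\ell\ge1$,
$$g_\ell^\pm(r)=0\ \text{ if }\pm(r-\tau)\le w_\ell,\qquad g_\ell^\pm(r)=1\ \text{ if }\pm(r-\tau)\ge4w_\ell.\tag{2}$$
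Hence $g^\pm_{\ell-1}\le g^\pm_\ell$ and $g_J^++g_J^-\le1$. Also $|g_\ell^\pm-\psi_\ell^\pm|\le\eta$. A monotone coupling of binomials shows that $g^\pm_\ell$ is $(2/w_\ell)$-Lipschitz.

**Trials.** Fix a level $\ell\ge1$, a sign and a type. A *screen* queries the type repeatedly and tracks the sum $S_t$ of $\pm(\text{outcome}-\tau)$ over the first $t$ queries. It fails as soon as
$$S_t<w_\ell t/2-1/w_\ell\quad\text{or}\quad S_t>17w_\ell t+1/w_\ell ,$$
and it passes if it survives $N_\ell$ queries.

A *trial* runs one screen and returns $0$ if the screen fails. Otherwise it does the following, with fresh queries each time.

* It makes $N_\ell$ queries and computes $Y=\phi^\pm_\ell(\text{their mean})-\phi^\pm_{\ell-1}(\text{mean of the first }N_{\ell-1})$.
* It repeats the screen until one passes or $M$ have been run. With $R$ the number of repeats, it returns $RY$.

The screen discards irrelevant types cheaply. The factor $R$, a form of inverse sampling, compensates for relevant types that are discarded by mistake.

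**Algorithm 1.**

0. If $\hat n\le m$, accept everyone while stock lasts and skip the other steps.

1. *Coarse sorting.* If $W<1$, query each type $\lfloor B/(3k)\rfloor$ times and let $\tilde r_i$ be the mean. If $W=1$, set every $\tilde r_i=0$. Let $\tau_0$ be the largest $y$ with $\sum_{i:\tilde r_i\ge y}\hat n_i\ge m$. Call type $i$ *high* if $\tilde r_i>\tau_0+2W$, *low* if $\tilde r_i<\tau_0-2W$, and *middle* otherwise. Put
$$\nu=\sum_{\text{middle}}\hat n_i,\qquad m_0=m-\sum_{\text{high}}\hat n_i\in(0,\nu],\qquad\gamma^+=m_0/\nu,\qquad\gamma^-=1-\gamma^+.$$
Let $\mu$ be the distribution on middle types with weights $\hat n_i/\nu$.

2. *Price.* If $J=0$, set $\tau=\tau_0$. Otherwise, for each $\ell=0,\dots,J$, draw $t_\ell$ types independently from $\mu$ and query each $\lceil w_\ell^{-2}\rceil$ times. For each draw, let $X$ be the mean of all its queries and $X'$ the mean of the first $\lceil w_{\ell-1}^{-2}\rceil$, with $X'=\tau_0$ when $\ell=0$. Let $\tau$ minimize
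$$\hat\Phi(y)=\gamma^+y+(\tau_0-y)_++\sum_{\ell=0}^J\frac1{t_\ell}\sum_{\text{draws at level }\ell}\big[(X-y)_+-(X'-y)_+\big]$$
over $[\tau_0-W,\tau_0+W]\cap[0,1]$.

3. *Quotas.* For $\ell=1,\dots,J$ in turn and for each sign, run $t_\ell$ trials on types drawn independently from $\mu$. Let $\hat a^\pm_\ell$ be the average returned value. Stop before this step exceeds $B/3$ queries. Let $\ell^*\ge0$ be the number of completed levels, and put $\hat a_\ell^\pm=0$ for $\ell>\ell^*$. For $0\le\ell\le J$ set
$$\hat G_\ell^\pm=\sum_{1\le j\le\ell}\hat a_j^\pm,\qquad Q_\ell^\pm=\big\lceil\nu(\gamma^\pm-\hat G_\ell^\pm)_+\big\rceil .$$

4. *Allocation.* While stock lasts, accept high types and reject low types. Accept the first $u$ agents of each middle type $i$, and let $v_i$ be the mean of their outcomes. Independently give each later agent of that type the label $\pm\ell$ with probability $g^\pm_\ell(v_i)-g^\pm_{\ell-1}(v_i)$, and the label core otherwise. Decide on these agents by Definition 1.

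Each of Steps 1–3 makes at most $B/3$ queries. For Step 2 this follows from (1), which bounds the number by $4M^2/\epsilon^2=B/900$.

### 4.1. Competitive Ratio of Algorithm 1

We first analyze the filters with unlimited stock. Let $\mathcal B_\ell$ be the set of agents who go through filter $\ell$, and let $b_\ell=|\mathcal B_\ell|$. Let $H_\ell^\pm$ be the number of agents with a label $\pm j$ for some $j\le\ell$. To accept $m_0$ labelled agents in total, filter $\ell$ should output $m_\ell=m_0-H_\ell^+$ acceptances. Its quota error is
$$e_\ell=\max\big\{|Q_\ell^+-m_\ell|,\ |Q_\ell^--(b_\ell-m_\ell)|\big\}.$$

**Lemma 2 (Filters).** In every order, the number of acceptances output by filter $\ell$ is within $e_\ell$ of $m_\ell$. For $\ell<J$, filter $\ell$ changes at most $e_\ell+e_{\ell+1}$ proposals.

The next two lemmas describe the test. In both we condition on the counts, the respondents' potential outcomes and Step 1. Let $D=\max_i|\tilde r_i-\bar r_i|$. Writing $\bar r$ for $\bar r_i$ with $i\sim\mu$, define
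$$\Phi(y)=\gamma^+y+\mathbb E_\mu(\bar r-y)_+,\qquad G_\ell^\pm=\mathbb E_\mu\, g_\ell^\pm(\bar r).$$

**Lemma 3 (Price).** If $D\le W$ and $J\ge1$, then $\mathbb E[\Phi(\tau)-\min_{\mathbb R}\Phi]\le C\epsilon$.

**Lemma 4 (Quotas).** If $D\le W$ and $J\ge1$, then for every outcome of Step 2,
$$\mathbb E\sum_{\ell\le\ell^*}\sum_\pm w_\ell|\hat G_\ell^\pm-G_\ell^\pm|\le C\epsilon\qquad\text{and}\qquad\mathbb E\,w_{\ell^*}\le C\epsilon .$$

The idea behind Lemma 4 is that a trial at level $\ell$ is costly or noisy mainly when the drawn type is at distance about $w_\ell$ from $\tau$. Each type has this property at no more than four levels.

The last lemma compares the respondents with the arriving agents. Define $v_i$ for every type from its first $u$ potential online outcomes, and put
$$\Xi=ku+\sum_i\big(|n_i-\hat n_i|+n_i|\bar r_i-r_i|+n_i|v_i-r_i|\big).$$

**Lemma 5 (Forecast Error).** The sums $\sum_i|n_i-\hat n_i|$ and $\sum_in_i|\bar r_i-r_i|$ each have mean at most $\sqrt{kLm/p}$. If $k\le m$, then $\mathbb E\,\Xi\le CLm\big(\sqrt{k/(pm)}+(k/m)^{1/3}\big)$.

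Together these lemmas give our guarantee.

**Theorem 1 (Competitive Ratio of Algorithm 1).** In the model of Section 2, Algorithm 1 uses at most $B$ test units and has competitive ratio at least
$$1-\frac{CL}\alpha\left(\frac{\ln\min\{k,B\}}{\sqrt B}+\sqrt{\frac k{pm}}+\Big(\frac km\Big)^{1/3}\right).$$

The algorithm does not need to know $L$ or $\alpha$.

## 5. Upper Bound on the Competitive Ratio of Any Algorithm

We prove the upper bound in a relaxed setting. The decision-maker is told all the $n_i$ before the test, and she sees the mean reward of each agent when he arrives.

**Theorem 2 (Upper Bound).** If $m\ge4k$, then every randomized algorithm, even in the relaxed setting, has competitive ratio at most
$$1-c\,\frac{\ln\min\{k,B\}}{\sqrt B}.$$

The construction has $J=\Theta(\ln\min\{k,B\})$ classes of types, at geometrically spaced distances from the price $1/2$. A hidden sign in each class tilts the number of its agents above the price. The classes arrive in order of increasing distance. Each sign that the test misses leaves the wrong inventory on hand, and correcting it costs order $m/\sqrt B$.

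The main difficulty is to rule out an adaptive test whose units are informative about many classes at once. The next lemma does this. For a fair $\pm1$ random walk $S_t$, let
$$\Lambda_t(v)=(1+v)^{(t+S_t)/2}(1-v)^{(t-S_t)/2}$$
be the likelihood ratio of a coin with mean $(1+v)/2$ against a fair coin. Let $x$ range over $\{\pm1,\pm2\}$, and put $c_{\pm1}=\pm2$ and $c_{\pm2}=\mp1$. Note that $\sum_xc_x=\sum_xxc_x=0$.

**Lemma 6 (Information across Scales).** Let $T$ be a bounded stopping time, and let $w_\ell=2^{1-\ell}w_1$ with $0<w_1\le1/4$. Put
$$\bar\Lambda_\ell=\frac14\sum_x\Lambda_T(xw_\ell),\qquad Z_\ell=\frac{\sum_xc_x\Lambda_T(xw_\ell)}{\sum_x\Lambda_T(xw_\ell)}.$$
Then $\sum_\ell w_\ell^{-2}\,\mathbb E_0[\bar\Lambda_\ell Z_\ell^2]\le C_0\,\mathbb E_0T$, where $\mathbb E_0$ refers to the fair walk and $C_0$ is an absolute constant.

When $m\ge4kB^{3/2}/p$, the last two terms in Theorem 1 are at most $1/\sqrt B$. The two theorems then match.

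**Corollary 1 (Optimal Competitive Ratio).** If $m\ge4kB^{3/2}/p$, then $1-\mathrm{CR}^*=\Theta(\ln\min\{k,B\}/\sqrt B)$, with constants depending only on $L/\alpha$.

## 6. Extensions and Discussions

### 6.1. The Value of Feedback

**Proposition 2 (No Feedback).** In the model of Section 2, $\mathrm{CR}^\circ\ge1-\frac{CL}\alpha\big(\sqrt{k/B}+\sqrt{k/(pm)}\big)$.

With Proposition 1, this gives $1-\mathrm{CR}^\circ=\Theta(\min\{1,\sqrt{k/B}\})$ in the regime of Corollary 1. For fixed $L$ and $\alpha$ and small $\delta$, the numbers of test units needed to reach ratio $1-\delta$ for all large $m$ are therefore
$$\Theta\big(k/\delta^2\big)\ \text{ without feedback},\qquad\Theta\big(\delta^{-2}\ln^2\min\{k,1/\delta\}\big)\ \text{ with feedback}.$$
For $k=2$ the two orders agree, in line with the finding of GJZ.

### 6.2. Tests Planned in Advance

In the capacity-constrained test of GJZ, the respondents to be served are chosen before any outcome is seen. This restriction does not bring back the dependence on $k$.

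**Proposition 3 (One-Shot Tests).** Some algorithm with such a test satisfies the bound of Theorem 1 with $\ln^{3/2}B$ in place of $\ln\min\{k,B\}$.

## 7. Concluding Remarks and Future Directions

In a large market with bounded load and prompt feedback, a test need not rank the types. It is enough to measure how much demand lies at each distance from the bid price. We determined the cost of doing so up to a factor that depends only on $L/\alpha$.

Three questions remain open. Our bounds on the loss grow like $L$ from above and like $\sqrt{\min\{k,L\}}$ from below. We have not optimized the terms of Theorem 1 that vanish with $m$. Finally, we do not know whether the logarithmic factor in Proposition 3 is optimal for one-shot tests.

## Appendix A. Proofs of Lemma 1 and Proposition 1

### A.1. Proof of Lemma 1

Part (a) holds because $0\le\mathrm{rew}\le\mathrm{opt}\le m$ and an infimum is at most an average.

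For (b), we use Chebyshev's inequality with $\mathrm{Var}\,n\le\bar n$, $\mathbb E\hat n=\bar n$ and $\mathrm{Var}\,\hat n\le\bar n/p$. If $\bar n\le m/2$, then $\max\{n,\hat n\}\le m$ except with probability $4/(pm)$, and on that event the ratio is one. If $\bar n>m/2$, then $n\ge m/4$ except with probability $8/m$, and on that event $\mathrm{opt}\ge\alpha m/4$. ∎

### A.2. Proof of Proposition 1

For $2\le q\le k$, the *balanced market on $q$ types* has $h_i=\lfloor2m/(q(1-p))\rfloor$ for $i\le q$, and $h_i=0$ otherwise. Since $m\ge4q$,
$$7q\le 7m/4\le\bar n\le2m,\qquad\sum_i\mathbb En_i^2\le\bar n^2/q+\bar n\le2\bar n^2/q.\tag{3}$$

*Part (i).* Take the balanced market on $k$ types, arriving in order of index. Let $r_i=1/2+\sigma_i\Delta$, with independent uniform signs $\sigma_i$ and $\Delta=\min\{1,\sqrt{k/B}\}/480$. Let $P=\sum_{i:\sigma_i=1}n_i$, and let $a_i\le n_i$ be the number of accepted agents of type $i$. With $m'=\min\{m,n\}$,
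$$\mathrm{opt}\ge m'/2+\Delta(2\min\{m,P\}-m),\qquad\mathrm{rew}\le m'/2+\Delta\sum_ia_i\sigma_i .$$
We have $\mathbb EP=\bar n/2\le m$ and $\mathrm{Var}\,P\le\bar n^2/(4k)+\bar n/2\le\bar n^2/6$. Hence
$$2\,\mathbb E\min\{m,P\}\ge\bar n-\mathbb E|P-\mathbb EP|\ge\bar n(1-1/\sqrt6)\ge m+m/30.$$

Without feedback, $a_i$ is a function of the data $\mathcal D$ consisting of the counts, the random seed and the test record. Let $\beta_i=\mathbb E[\sigma_i\mid\mathcal D]$. Each test outcome adds at most $4\Delta^2$ to the mutual information $\mathsf I(\sigma;\mathcal D)$. Pinsker's inequality and the independence of the signs give
$$\sum_i\mathbb E\beta_i^2\le2\sum_i\mathsf I(\sigma_i;\mathcal D)\le2\,\mathsf I(\sigma;\mathcal D)\le8B\Delta^2.$$
By Cauchy–Schwarz and (3), $\mathbb E\sum_ia_i\sigma_i\le\mathbb E\sum_in_i|\beta_i|\le8m\Delta\sqrt{B/k}\le m/60$. Thus $\mathbb E\,\mathrm{reg}\ge\Delta m/60$, and Lemma 1(a) applies.

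*Part (ii).* This argument is also valid in the relaxed setting of Section 5. Let $d=\lfloor\min\{k,L\}\rfloor-1\ge\min\{k,L\}/3$ and $\Delta=\min\{1,\sqrt{d/B}\}/32$. Use $d+1$ types, each with $h_i=\lfloor m/(1-p)\rfloor$. Type 1 has mean $1/2$ and arrives first. Let $a$ be the number of its agents that are accepted.

In the first instance, all other types have mean $1/2-\Delta$. One of them, say $j$, receives at most $B/d$ test units in expectation. The second instance raises $r_j$ to $1/2+\Delta$. The two laws of the counts and $a$ have Kullback–Leibler divergence at most $32\Delta^2B/d\le1/32$. Their total variation distance is therefore at most $1/8$.

A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman 1980). So the event $\{n_1,n_j\ge m-1\}$ has probability at least $1/4$. On this event the regret is at least $\Delta(m/2-1)\ge\Delta m/4$ in the first instance if $a\le m/2$, and in the second instance if $a>m/2$. One of the two instances thus has expected regret at least $\Delta m/64$. ∎

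## Appendix B. Proofs of Statements in Section 4

### B.1. Proof of Lemma 2

Let $K_\ell$ be the number of acceptances output by filter $\ell$. If its acceptance quota is reached first, then $K_\ell=Q_\ell^+$. If its rejection quota is reached first, then $K_\ell=b_\ell-Q_\ell^-$. If neither is reached, then $b_\ell-Q^-_\ell<K_\ell<Q_\ell^+$. Both endpoints are within $e_\ell$ of $m_\ell$, so $|K_\ell-m_\ell|\le e_\ell$.

For $\ell<J$, filter $\ell$ receives $K_{\ell+1}+H^+_{\ell+1}-H^+_\ell=K_{\ell+1}+m_\ell-m_{\ell+1}$ proposals to accept. All its changes go in the same direction. Their number is therefore
$$|(K_\ell-m_\ell)-(K_{\ell+1}-m_{\ell+1})|\le e_\ell+e_{\ell+1}.\qquad∎$$

### B.2. Proof of Lemma 3

The choice of $\tau_0$ and the bound $D\le W$ give
$$\mu(\bar r>\tau_0+W)\le\mu(\tilde r>\tau_0)\le\gamma^+\le\mu(\tilde r\ge\tau_0)\le\mu(\bar r\ge\tau_0-W).$$
Since also $\bar r\in[0,1]$, the convex function $\Phi$ has a global minimizer in the interval searched in Step 2. It suffices to show that $\mathbb E\sup_{[0,1]}|\hat\Phi-\Phi|\le C\epsilon$.

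*Bias.* The expectation of $\hat\Phi(y)$ telescopes to $\gamma^+y+\mathbb E(X-y)_+$, with $X$ taken at level $J$. This is within $\mathbb E|X-\bar r|\le w_J/2\le2\epsilon$ of $\Phi(y)$.

*Fluctuation.* The random part of $\hat\Phi$ is a sum of independent continuous monotone functions $f_j$, one for each draw. For a draw at level $\ell$, we have $|f_j|\le F_j:=|X-X'|/t_\ell$ and $\mathbb E(X-X')^2\le10w_\ell^2$. At level $0$ this uses $|\bar r-\tau_0|\le3W$. With $F^2=\sum_jF_j^2$, (1) gives
$$\mathbb EF^2\le10\sum_{\ell=0}^Jw_\ell^2/t_\ell\le10\epsilon^2.$$

By symmetrization, $\mathbb E\sup|\hat\Phi-\mathbb E\hat\Phi|\le2\,\mathbb E\sup|\sum_j\zeta_jf_j|$, where the $\zeta_j$ are independent uniform signs. Given the $f_j$, this process has sub-Gaussian increments for the pseudometric $d$ with
$$d(y,y')^2=\sum_j(f_j(y)-f_j(y'))^2\le2\sum_jF_j|f_j(y)-f_j(y')|.$$
By monotonicity, the right side is additive over adjacent intervals, and its total over $[0,1]$ is at most $4F^2$. So $[0,1]$ is covered by at most $1+4/z^2$ balls of radius $zF$.

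Dudley's inequality bounds the expected supremum of such a process by its mean absolute value at one point plus a constant times the entropy integral (van der Vaart and Wellner 1996, Corollary 2.2.8). Here this gives
$$F+CF\int_0^2\sqrt{\ln(1+4/z^2)}\,dz\le CF.$$
Finally, $\mathbb EF\le\sqrt{10}\,\epsilon$. ∎

### B.3. Proof of Lemma 4

Imagine that all trials are completed, regardless of the budget. The resulting estimates agree with those of the algorithm up to level $\ell^*$.

Fix a level and a sign, and drop the sign from the notation. Write $w=w_\ell$. For a middle type with query mean $r$, write $z=\pm(r-\tau)$. Let $\mu_\ell$ be the $\mu$-probability that $w/4<z<18w$. A type satisfies this condition for at most four pairs of level and sign, so
$$\sum_{\ell,\pm}\mu_\ell\le4.\tag{4}$$

*Part 1: one screen.* Let $\pi$ be its probability of passing and $T$ its length. For a centered random walk whose steps lie in an interval of length one, the probability of ever exceeding the line $at+b$, with $a,b>0$, is at most $e^{-8ab}$. This follows from Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. Hence
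$$\pi\ge1-e^{-4}-e^{-8}\ge1/2\qquad\text{if }w\le z\le16w.$$

If $z\le w/4$, then $S_t-wt/2$ has drift at most $-w/4$, and at time $T$ it is at least $-1/w-2\ge-3/w$. Wald's identity gives $\mathbb ET\le12/w^2$. If $z\ge18w$, then $S_t-17wt$ has drift at least $w$, and at time $T$ it is at most $2/w$. So $\mathbb ET\le2/w^2$. In all cases $T\le N_\ell\le2M/w^2$.

*Part 2: one trial.* Let $Z$ be the returned value, and let $a_\ell=g_\ell-g_{\ell-1}$. Since $\pi\,\mathbb ER=1-(1-\pi)^M$,
$$\mathbb E[Z\mid r]=\big(1-(1-\pi)^M\big)\big(\psi_\ell(r)-\psi_{\ell-1}(r)\big).$$
If $w\le z\le16w$, this is within $3\eta$ of $a_\ell(r)$, and $\mathbb E[Z^2\mid r]\le\pi\,\mathbb ER^2\le(2-\pi)/\pi\le3$.

Now suppose that $z<w$ or $z>16w$. The second case requires $\ell\ge2$, because $|r-\tau|\le4W=16w_1$. By (2), $a_\ell(r)=0$, so $|\mathbb E[Z\mid r]|\le2\eta$. By Hoeffding's inequality, except with probability $2e^{-2M}$, the two terms of $Y$ are both $0$ in the first case and both $1$ in the second. As $\pi\,\mathbb ER^2\le M$, we get $\mathbb E[Z^2\mid r]\le2Me^{-2M}\le1/M$.

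Averaging over the type,
$$|\mathbb EZ-\mathbb E_\mu a_\ell(\bar r)|\le3\eta,\qquad\mathbb EZ^2\le3\mu_\ell+1/M.\tag{5}$$

*Part 3: the total error.* We have $\sum_{\ell\ge j}w_\ell\le\frac43w_j$, and $w_j/\sqrt{t_j}\le\epsilon/\sqrt M$ by (1). So (5) gives
$$\mathbb E\sum_{\ell=1}^J\sum_\pm w_\ell|\hat G_\ell-G_\ell|\le\frac43\sum_{j=1}^J\sum_\pm\Big(3\eta w_j+\frac\epsilon{\sqrt M}\sqrt{3\mu_j+1/M}\Big).$$
There are $2J\le M$ terms. By Cauchy–Schwarz and (4), the square roots sum to at most $\sqrt{13M}$. Since $\eta W\le\epsilon$, the total is at most $C\epsilon$.

*Part 4: the budget.* Given its type, a trial makes $\mathbb ET+\pi N_\ell+\pi\,\mathbb ER\,\mathbb ET$ queries on average. This is at most $3\,\mathbb ET$, because $\pi N_\ell\le\mathbb ET$ and $\pi\,\mathbb ER\le1$. By Part 1, the average over types is at most $36(1+M\mu_\ell)/w_\ell^2$. By (1) and (4), all trials together make on average at most
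$$\frac{72M}{\epsilon^2}(2J+4M)\le\frac{360M^2}{\epsilon^2}=\frac B{10}$$
queries.

The trials are independent, and one at a level up to $\ell$ makes at most $(M+2)N_\ell\le4M^2/w_\ell^2$ queries. The total through level $\ell$ thus has variance at most $(4M^2/w_\ell^2)(B/10)$. By Chebyshev's inequality,
$$\Pr(\ell^*<\ell)\le8M^2/(w_\ell^2B)\le\epsilon^2/w_\ell^2 .$$
Therefore $\mathbb Ew_{\ell^*}\le w_J+\sum_{\ell=1}^J4w_\ell\cdot\epsilon^2/w_\ell^2\le10\epsilon$. ∎

### B.4. Proof of Lemma 5

The variable $n_i-\hat n_i=h_i-s_i/p$ has mean zero and variance $\mathbb En_i/p$.

Next, $\mathbb E[|\bar r_i-r_i|\mid s_i]\le(s_i+1)^{-1/2}$. The identity $\frac{h-s}{s+1}\binom hs=\binom h{s+1}$ gives $\mathbb E[n_i/(s_i+1)]\le1/p$. By Cauchy–Schwarz, $\mathbb E[n_i|\bar r_i-r_i|]\le\sqrt{\mathbb En_i/p}$.

Each of the two sums therefore has mean at most $\sum_i\sqrt{\mathbb En_i/p}\le\sqrt{kLm/p}$. Finally, $v_i$ is independent of $n_i$ and $\mathbb E|v_i-r_i|\le(k/m)^{1/3}$, while $ku\le2m(k/m)^{1/3}$ when $k\le m$. ∎

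### B.5. Proof of Theorem 1

We may assume $k\le pm$, since otherwise the bound is trivial. By Lemmas 1(b) and 5, it suffices to prove that
$$\mathbb E\sup_I\mathrm{reg}\le C\big(\mathbb E\,\Xi+\sqrt{Lm}+\epsilon Lm\big).\tag{6}$$
If $\hat n\le m$, then $\mathrm{reg}\le(n-m)_+\le\Xi$. So suppose that $\hat n>m$.

*Part 1: a bound for every order.* Run Step 4 with unlimited stock, and let $K$ be the number of acceptances. The real run differs only by dropping the last $(K-m)_+$ of them. The counts $H_\ell^\pm$ and $b_\ell$, and hence the errors $e_\ell$, do not depend on the order.

Define the *loss* of an agent of type $i$ as $(\tau-r_i)_+$ if he is accepted and $(r_i-\tau)_+$ if he is rejected. Since $\tau\in[0,1]$ and $\mathrm{opt}\le\tau m+\sum_in_i(r_i-\tau)_+$,
$$\mathrm{reg}\le|K-m|+\text{total loss}.$$
We have $|b_0-\nu|\le\Xi$, so $e_0\le1+\Xi\le2\Xi$. The acceptances consist of the high agents, at most $ku$ initial middle agents, and those output by filter $0$. Lemma 2 thus gives $|K-m|\le3\Xi$.

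Let $\xi_i=|v_i-r_i|+|\bar r_i-r_i|+(D-W)_+$. We use three observations.

* A high or low agent has loss at most $\xi_i$, because $|\tau-\tau_0|\le W$.
* An agent labelled $\pm j$ has $\pm(v_i-\tau)>0$ by (2). If no filter changes his proposal, his loss is at most $\xi_i$.
* An agent in $\mathcal B_\ell$ has loss at most $|r_i-\tau|\le4w_\ell+\xi_i$. For $\ell\ge1$ this follows from (2), since $g_\ell^\pm(v_i)<1$ for both signs. For $\ell=0$ it follows from $|\tilde r_i-\tau|\le3W$.

Fix any $j\in\{0,\dots,J\}$. Apply the third observation to all of $\mathcal B_j$, and to each other agent whose proposal is changed by some filter $\ell$, where necessarily $\ell<j$. The initial middle agents lose at most $ku$ in total. By Lemma 2 and $4w_\ell+4w_{\ell-1}=20w_\ell$,
$$\sup_I\mathrm{reg}\le4\Xi+n(D-W)_++4nw_j+20\sum_{\ell\le j}w_\ell e_\ell.\tag{7}$$

*Part 2: two easy cases.* If $D>W$, take $j=0$, which bounds (7) by $44\Xi+5nD$. This case requires $W<1$, and hence $B>k^4$. Given the counts and the respondents' outcomes, we then have $\mathbb ED^2\le3k^2/(2B)$. So
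$$\mathbb E[D\,\mathbf 1(D>W)]\le\mathbb ED^2/W\le\epsilon.$$
If $D\le W$ and $J=0$, then (7) is at most $44\Xi+16n\epsilon$. Both contributions are within the bound (6).

*Part 3: the main case.* Suppose that $D\le W$ and $J\ge1$, and take $j=\ell^*$. The ideal quotas are
$$m_\ell=\nu\gamma^+-H_\ell^+,\qquad b_\ell-m_\ell=\nu\gamma^--H_\ell^-+(b_0-\nu).$$
By the triangle inequality,
$$e_\ell\le2\Xi+\sum_\pm\Big(\nu|\hat G_\ell^\pm-G_\ell^\pm|+\nu(G_\ell^\pm-\gamma^\pm)_++|\nu G_\ell^\pm-H_\ell^\pm|\Big).\tag{8}$$
We multiply by $w_\ell$, sum over $\ell\le\ell^*$, and treat the three terms in turn.

The first term contributes at most $C\nu\epsilon$ in conditional expectation, by Lemma 4.

For the second, recall that $\Phi'(y)=\gamma^+-\mu(\bar r>y)$ almost everywhere. By (2), $G_\ell^+-\gamma^+\le-\Phi'(y)$ for almost every $y<\tau+w_\ell$. Integrating over the disjoint intervals $(\tau+w_{\ell+1},\tau+w_\ell)$ and using convexity,
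$$\frac34\sum_{\ell\ge1} w_\ell(G_\ell^+-\gamma^+)_+\le\int_\tau^\infty(-\Phi'(y))_+\,dy\le\Phi(\tau)-\min\Phi .$$
Likewise $G_\ell^--\gamma^-\le\Phi'(y)$ for almost every $y>\tau-w_\ell$, which gives the same bound for the other sign. By Lemma 3, the second term also contributes at most $C\nu\epsilon$.

For the third, put $n_i'=(n_i-u)_+$. With sums over middle types,
$$|\nu G_\ell^\pm-H_\ell^\pm|\le\Xi+\sum_in_i|g_\ell^\pm(\bar r_i)-g_\ell^\pm(v_i)|+\Big|\sum_in_i'g_\ell^\pm(v_i)-H_\ell^\pm\Big|.$$
The labels are independent, so the last term has conditional mean at most $\sqrt n$. The functions $w_\ell g_\ell^\pm$ are $2$-Lipschitz, and by (2) they vary on non-overlapping intervals. Hence
$$\sum_{\ell,\pm}w_\ell|g_\ell^\pm(\bar r_i)-g_\ell^\pm(v_i)|\le2|\bar r_i-v_i|.$$
The third term therefore contributes at most $C\,\mathbb E[\Xi+\sqrt n]$.

Finally, Lemma 4 bounds the conditional mean of $nw_{\ell^*}$ by $Cn\epsilon$. Since $\nu\le\hat n$ and $\mathbb E\hat n=\mathbb En\le Lm$, (6) follows. ∎

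## Appendix C. Proofs of Statements in Section 5

The notation in this appendix is independent of that in Section 4.

### C.1. Proof of Lemma 6

For $|v|\le1/2$ we have $v-v^2\le\ln(1+v)\le v$, and hence
$$vS_t-v^2t\le\ln\Lambda_t(v)\le vS_t.\tag{9}$$
Let $V_t=t+\max_{j\le t}S_j^2$ and $V=V_T$. Fix $w=w_\ell$, and let $\kappa$ be the first $t$ with $w^2V_t\ge1$.

*Case 1: $T\ge\kappa$, that is, $w^2V\ge1$.* We have $|S_\kappa|\le1/w+1$, so $\Lambda_\kappa(xw)\le e^3$ by (9). Each $\Lambda_t(xw)$ is a martingale, and $|Z_\ell|\le2$. By optional stopping,
$$\mathbb E_0[\bar\Lambda_\ell Z_\ell^2\,\mathbf 1(T\ge\kappa)]\le4e^3\Pr\nolimits_0(w^2V\ge1).$$

*Case 2: $w^2V<1$.* By (9), $-6\le\ln\Lambda_T(xw)\le2$ and $|\Lambda_T(xw)-1-xwS_T|\le Cw^2V$. The constant and linear terms cancel in $\sum_xc_x\Lambda_T(xw)$. Hence $\bar\Lambda_\ell Z_\ell^2\le Cw^4V^2$.

Combining the cases and summing two geometric series,
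$$\sum_\ell w_\ell^{-2}\,\mathbb E_0[\bar\Lambda_\ell Z_\ell^2]\le C\,\mathbb E_0\sum_\ell\min\{w_\ell^{-2},w_\ell^2V^2\}\le C\,\mathbb E_0V.$$
Doob's $L^2$ inequality and $\mathbb E_0S_T^2=\mathbb E_0T$ give $\mathbb E_0V\le5\,\mathbb E_0T$. ∎

### C.2. Proof of Theorem 2

Let $q=\min\{k,B\}$. If $q$ is below any fixed constant, the claim follows from the proof of Proposition 1(ii). So assume that $q$ exceeds a sufficiently large absolute constant.

*Part 1: the instances.* Take the balanced market on $q$ types from Appendix A.2. Put $\beta=\min\{1/4,1/(8\sqrt{C_0})\}$ and $J=\lfloor\frac14\log_2q\rfloor$. For $1\le\ell\le J$ let
$$w_\ell=2^{J-\ell}J/\sqrt B,\qquad\theta_\ell=\beta\,2^{\ell-J},\qquad\delta_\ell=\bar n\theta_\ell/(8J).$$
Then $w_1\le Jq^{-1/4}\le1/4$, and $w_\ell\delta_\ell=\beta\bar n/(8\sqrt B)$ for every $\ell$.

Draw $\sigma\in\{\pm1\}^J$ uniformly. Given $\sigma$, generate the types independently as follows.

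* With probability $1/2$, a type is in class $0$ and has mean $1/2$.
* With probability $1/(2J)$ each, it is in a class $\ell\in\{1,\dots,J\}$. It then has mean $(1+xw_\ell)/2$, where $x\in\{\pm1,\pm2\}$ has probability $(1+\sigma_\ell\theta_\ell c_x)/4$.

All means lie in $[1/4,3/4]$. The classes arrive in the order $0,J,J-1,\dots,1$. Within a class, types arrive in order of index.

Let $P_\ell$ be the number of arriving agents in classes $1,\dots,\ell$ whose mean exceeds $1/2$. Then
$$\mathbb E[P_\ell\mid\sigma]=z_\ell+\sigma_\ell\delta_\ell,\qquad\text{where }z_\ell=\frac{\ell\bar n}{4J}+\sum_{j<\ell}\sigma_j\delta_j .$$
Let $\mathcal G$ be the event that class $0$ has at least $0.45\bar n$ agents and that $|P_\ell-z_\ell-\sigma_\ell\delta_\ell|\le\delta_\ell/2$ for all $\ell$. By (3), each of these counts has variance at most $2\bar n^2/q$ given $\sigma$. Since $\theta_\ell\ge\beta q^{-1/4}$, Chebyshev's inequality gives
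$$\Pr(\mathcal G^{\mathsf c})\le CJ^3/(\beta^2\sqrt q)\le1/8.$$

*Part 2: the costs of the corrections add up.* On $\mathcal G$ we have $0.2\bar n\le P_J\le0.3\bar n$. By (3), fewer than $m$ agents have mean above $1/2$, and more than $m$ have mean at least $1/2$. Hence $\mathrm{opt}=m/2+\sum_in_i(r_i-1/2)_+$.

Let $U$ be the unused stock. Let $E_j$ count the agents of class $j$ who are rejected with mean above $1/2$ or accepted with mean below $1/2$. On $\mathcal G$,
$$\mathrm{reg}\ge\frac12\Big(U+\sum_jw_jE_j\Big).$$

Let $Y_\ell$ be the stock left after class $0$ and the classes $j>\ell$ have arrived. Then $|Y_\ell-P_\ell|\le U+\sum_{j\le\ell}E_j$. Since $\sum_{\ell\ge j}w_\ell\le2w_j\le1$, on $\mathcal G$ we obtain
$$\sum_\ell w_\ell|Y_\ell-P_\ell|\le U+2\sum_jw_jE_j\le4\,\mathrm{reg}.$$

Let $\mathcal E_\ell=\{\sigma_\ell(Y_\ell-z_\ell)\le0\}$. On $\mathcal G\cap\mathcal E_\ell$ we have $|Y_\ell-P_\ell|\ge\delta_\ell/2$. Regret is never negative, so
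$$\mathbb E\,\mathrm{reg}\ge\frac{\beta\bar n}{64\sqrt B}\sum_{\ell=1}^J\Big(\Pr(\mathcal E_\ell)-\frac18\Big).\tag{10}$$

*Part 3: the test misses many signs.* Give each type a sequence of potential test outcomes, which the algorithm reads in order. Let $T_i$ be the number read for type $i$. Let $\mathcal D_\ell$ consist of

* the counts, the algorithm's random seed and the classes of all types;
* the means and all potential outcomes, in both periods, of the types outside class $\ell$;
* the test record.

Even in the relaxed setting, $Y_\ell$ is a function of $\mathcal D_\ell$.

Fix $\sigma$. Let $\mathrm{KL}_\ell$ be the divergence of the law of $\mathcal D_\ell$ under $\sigma$ from its law with $\sigma_\ell$ flipped. The first two items have the same law in both cases. Given them, a test record consistent with the algorithm has probability
$$\prod_{i\text{ in class }\ell}2^{-T_i}\,\bar\Lambda_{\ell,i}\,(1+\sigma_\ell\theta_\ell Z_{\ell,i}),$$
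where $\bar\Lambda_{\ell,i}$ and $Z_{\ell,i}$ are the quantities of Lemma 6 for the outcomes read from type $i$. Therefore
$$\mathrm{KL}_\ell=\sum_i\mathbb E_\sigma\Big[\mathbf 1(i\text{ in class }\ell)\,\ln\frac{1+\sigma_\ell\theta_\ell Z_{\ell,i}}{1-\sigma_\ell\theta_\ell Z_{\ell,i}}\Big].$$

Fix $i$. Condition on the counts, the seed, and the classes, means and outcome sequences of all other types. Then $T_i$ is a bounded stopping time for the outcome sequence of type $i$, and it is the same stopping time whatever the class of $i$.

The two functions $\bar\Lambda_{\ell,i}(1\pm\theta_\ell Z_{\ell,i})$ are probability densities for the stopped sequence, relative to a fair coin. The conditional expectation of the $i$th term is $1/(2J)$ times a Kullback–Leibler divergence between them. We bound this by the $\chi^2$ divergence and use $|\theta_\ell Z_{\ell,i}|\le1/2$. The term is then at most
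$$\frac1{2J}\cdot8\theta_\ell^2\,\mathbb E_0[\bar\Lambda_{\ell,i}Z_{\ell,i}^2]=\frac{4\beta^2J}B\,w_\ell^{-2}\,\mathbb E_0[\bar\Lambda_{\ell,i}Z_{\ell,i}^2].$$
By Lemma 6, the sum over $\ell$ is at most $4C_0\beta^2J\,\mathbb E_0T_i/B$.

Type $i$ is a fair coin with probability $1/2$, so $\mathbb E_0T_i$ is at most twice the conditional mean of $T_i$. Removing the conditioning and using $\sum_iT_i\le B$, we get
$$\frac1J\sum_\ell\mathrm{KL}_\ell\le8C_0\beta^2\le\frac18 .$$

By the inequalities of Pinsker and Jensen, the corresponding total variation distances average at most $1/4$ over $\ell$ and $\sigma$. Since $z_\ell$ does not depend on $\sigma_\ell$, this gives $\frac1J\sum_\ell\Pr(\mathcal E_\ell)\ge\frac12(1-\frac14)=\frac38$.

By (10), $\mathbb E\,\mathrm{reg}\ge\beta\bar nJ/(256\sqrt B)\ge c\,m\ln q/\sqrt B$. Lemma 1(a) completes the proof. ∎

## Appendix D. Proofs of Statements in Section 6

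### D.1. Proof of Proposition 2

We may assume $k\le\min\{B,pm\}$. If $\hat n\le m$, accept everyone while stock lasts, which has regret at most $|n-\hat n|$.

Otherwise, query each type $\lfloor B/k\rfloor$ times and let $\tilde r_i$ be the mean. Let $x$ maximize $\sum_i\tilde r_ix_i$ subject to $0\le x_i\le\hat n_i$ and $\sum_ix_i\le m$. Accept the first $\lfloor x_i\rfloor$ agents of type $i$. The number accepted is $a_i\ge x_i-1-(\hat n_i-n_i)_+$.

Let $a^*$ be the optimal allocation. The vector with entries $\min\{a_i^*,\hat n_i\}$ is feasible for the program above, and $|a_i^*-a_i|\le n_i$. Hence, in every order,
$$\mathrm{reg}\le k+\sum_i|n_i-\hat n_i|+\sum_in_i|\tilde r_i-r_i|.$$
Given the counts, $\mathbb E|\tilde r_i-\bar r_i|\le\sqrt{k/B}$. Lemmas 5 and 1(b) give the claim. ∎

### D.2. Proof of Proposition 3

Run Algorithm 1 with $W=1$, $M=\lceil\log_2\sqrt B\rceil$ and $\epsilon=60M^{3/2}/\sqrt B$. Omit all screens, so that a trial makes $N_\ell$ queries and returns $Y$. Step 1 makes no queries, and no choice of a type or a respondent depends on an outcome. The test can therefore be planned in advance.

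The relations (1), $w_J<4\epsilon$ and $\eta W\le\epsilon$ still hold. Steps 2 and 3 each make at most $4M^3/\epsilon^2\le B/3$ queries, so $\ell^*=J$. The bounds (5) hold for $Z=Y$, because $|Y|\le1$, $\mathbb E[Y\mid r]=\psi_\ell(r)-\psi_{\ell-1}(r)$, and $\Pr(Y\ne0\mid r)\le2e^{-2M}$ unless $w\le z\le16w$. The rest of Appendix B is unchanged and gives (6) with the new value of $\epsilon$. ∎
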